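\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\Var}{Var}

\title{When Do Surrogates Make a Dose-Response Curve\\ Root-$n$ Estimable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

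\begin{document}
\maketitle

\begin{abstract}
A dose-response curve cannot ordinarily be estimated at the parametric rate. We determine when valid surrogate outcomes remove this obstacle, in studies that record the surrogates for $N$ units and the primary outcome for only $n$. Suppose the curve is $\alpha$-smooth and the regression of the outcome on the surrogates lies in an arbitrary bounded, convex, symmetric class. In a randomized experiment, error $n^{-1/2}$ is attainable if and only if $N$ is at least of order $n^{1/(2\alpha)}\{n+\fat(n^{-1/2})\}$, where $\fat$ is the fat-shattering dimension of the class. The two directions match up to a constant in the scale and a factor $\log^4 n$, and up to constants alone when the dimension grows polynomially. The estimator needs neither a consistent estimate of the regression nor any smoothness of the surrogate distribution. Slightly above the threshold it is asymptotically normal with no smoothing bias. For general classes, convex or not, we prove a dichotomy: either enough unlabeled data gives the parametric rate, or no amount of it improves the rate at all.
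\end{abstract}

\section{Introduction}

Long-term outcomes are often costly to measure, while short-term responses to the same treatment are cheap. A study may then hold surrogates for $N$ units and primary outcomes, or labels, for $n\ll N$ of them. The shortage of labels is especially damaging when the treatment is continuous, since a smoother with bandwidth $h$ uses only about $nh$ labels at any one dose.

\citet{zeng} propose a doubly robust estimator for this problem, building on \citet{kennedy}, and show that surrogates reduce its variance. The part of the variance due to the labels remains of order $1/(nh)$ however large $N$ is. The error for a twice differentiable curve thus stays at $n^{-2/5}$, and the confidence intervals cover a smoothed version of the curve. If the dose may act on the outcome in an unrestricted way, this rate cannot be improved: the surrogates could be pure noise, and the lower bound of \citet{stone} applies. It remains to ask what can be gained when the surrogates do carry the effect of the dose, as in \citet{prentice}, and how much unlabeled data the gain requires.

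For binary treatments the benefit is a matter of efficiency constants; see \citet{athey}, \citet{kallus}, \citet{chen} and \citet{liu}. For continuous treatments, \citet{singh} obtain nonparametric rates for long-term dose-response curves in reproducing kernel Hilbert spaces. \citet{bonvini} and \citet{kim} study fully labeled data under H\"older and kernel models. These rate results are tied to particular scales of function spaces.

In this paper we give an answer for every bounded, convex, symmetric class $\cF$ of outcome regressions. Our main result, Theorem~\ref{thm:main}, says that an $\alpha$-smooth curve becomes estimable at rate $n^{-1/2}$ when, and only when,
\begin{equation}\label{eq:informal}
N\ \gtrsim\ n^{1/(2\alpha)}\big\{n+\fat(n^{-1/2})\big\},
\end{equation}
up to a constant in the scale and a logarithmic factor. The constants are uniform over classes, so $\cF$ may grow with $n$ and may be far too large to learn from the labels. Theorem~\ref{thm:dichotomy} drops convexity. It shows that with unlimited unlabeled data the risk is $O(n^{-1/2})$ for uniform Glivenko--Cantelli classes, and is of the labeled-only order $n^{-\alpha/(2\alpha+1)}$ for all other classes.

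Our estimator solves a balancing program of the kind used by \citet{donoho}, \citet{armstrong} and \citet{hirshberg}. The efficiency theory in the last paper concerns Donsker classes. We avoid that restriction by balancing on all $N$ units and treating the labels as a random subsample of them. The main new technical step is Lemma~\ref{lem:selector}, which uses convexity to control a localized empirical process by the dimension at a single scale. The lower bounds adapt the random-sign mixtures of \citet{robins09}, and the negative half of the dichotomy is in the spirit of \citet{ritov}.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:id} states the assumptions. Section~\ref{sec:est} presents the estimator and its guarantees. Section~\ref{sec:minimax} gives the lower bounds, the threshold and the dichotomy, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendix.

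\section{Setup and Notation}\label{sec:setup}

\subsection{Data Structure}

We observe $N$ independent copies of $(\bV,A,\bS,R,RY)$. Here $\bV$ holds the covariates, $A\in[0,1]$ is the dose, $\bS$ holds the surrogates, $Y\in[-1,1]$ is the primary outcome, and $R$ indicates that $Y$ is recorded. The pair $\bX=(\bV,\bS)$ takes values in any standard Borel space. Write $\cD=(A_i,\bX_i)_{i\le N}$ for the data available before labeling.

\subsection{Estimand and Nuisance Functions}

The target is $\theta(a)=\E[Y^a]$ at a fixed dose $a\in(0,1)$, where $Y^a$ is the potential outcome. Let $\pi(\cdot|\bV)$ and $p(\cdot|\bX)$ be the densities of $A$ given $\bV$ and given $\bX$, and let $\rho(A,\bX)=\Pb(R=1|A,\bX)$. Unless stated otherwise, $\pi$ and $\rho$ are known by design. The density $p$ is unknown.

Let $\cF$ be a class of $[-1,1]$-valued functions of $\bx$. It is \emph{symmetric} if $\cF=-\cF$. To avoid measurability issues, we assume that each member is a pointwise limit of a sequence from one countable subclass. Points $\bx_1,\dots,\bx_d$ are \emph{$t$-shattered} if there are levels $c_j$ such that, for each $\sigma\in\{\pm1\}^d$, some $f\in\cF$ has $\sigma_j\{f(\bx_j)-c_j\}\ge t$ for all $j$. The fat-shattering dimension $\fat(t)$ is the supremum of such $d$ \citep{kearns}. For $0<\eps\le1$ define
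\[
D(\eps)=\min\Big\{\fat(\eps)\log^4(e/\eps),\ \ \sup_{t\ge\eps}(t/\eps)^2\fat(t)\Big\}.
\]
Thus $D(\eps)$ lies between $\fat(\eps)$ and $\fat(\eps)\log^4(e/\eps)$. If $\fat(t)\lesssim t^{-\zeta}$, then $D(\eps)\lesssim\eps^{-\max(\zeta,2)}$.

We write $\Pb_N$ for the average over all $N$ units, applied to functions or to vectors in $\mathbb R^N$. We set $\|f\|_N^2=\Pb_N[f^2]$ and $\|f\|_2^2=\E[f(\bX)^2]$.

\section{Identification}\label{sec:id}

Fix $\Gamma\ge2$, $\alpha>0$ and $1\le n\le N$. The following hold for every $a'\in[0,1]$.

\begin{assumption}[Consistency, exchangeability, missing at random]\label{a:causal}
$Y=Y^A$, $\bS=\bS^A$, $(Y^{a'},\bS^{a'})\indep A\mid\bV$, and $R\indep Y\mid A,\bX$.
\end{assumption}
\begin{assumption}[Positivity]
$\pi(a'|\bV)\ge1/\Gamma$ and $\rho(a',\bX)\ge n/N$.
\end{assumption}
\begin{assumption}[Surrogacy]\label{a:surr}
$\E[Y|A,\bX]=\mu(\bX)$ for some $\mu\in\cF$.
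\end{assumption}
\begin{assumption}[Surrogate overlap]\label{a:overlap}
$p(a'|\bX)\le\Gamma$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
$\theta$ has $\ell=\lceil\alpha\rceil-1$ derivatives, and $\theta^{(\ell)}$ is H\"older continuous with exponent $\alpha-\ell$ and constant $1$.
\end{assumption}

Assumptions~\ref{a:surr} and~\ref{a:overlap} are the substantive additions to the setting of \citet{zeng}. The first is Prentice's criterion for the mean. The second says that the surrogates do not reveal the dose. Without it one could take $\bS=A$, and surrogacy would say nothing. No smoothness of $p$ is assumed in either argument.

Theorem~1 of \citet{zeng} and Bayes' rule give, for almost every $a'$,
\begin{equation}\label{eq:id}
\theta(a')=\E\big[\E\{\mu(\bX)|A=a',\bV\}\big]=\E[r_{a'}(\bX)\mu(\bX)],
\qquad r_{a'}(\bX)=\frac{p(a'|\bX)}{\pi(a'|\bV)}\le\Gamma^2 .
\end{equation}
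If $r_a$ were known, labels from all doses could be pooled. However, $r_a$ is only known to be bounded, so in general it has no uniformly consistent estimator.

\section{Estimation by Balancing}\label{sec:est}

Throughout this section $\cF$ is convex and symmetric.

\subsection{Estimation Procedure}

We start from the smoother $\widetilde\theta(a)=\Pb_N[\gamma Y]$ that would be used if every outcome were recorded. Its weights may be any functions of $\cD$ such that, for some $B$ and some $h\in(0,1]$,
\begin{equation}\label{eq:local}
|\gamma_i|\le Bh^{-1}\,1\{|A_i-a|\le h\}.
\end{equation}
The basic example is
\begin{equation}\label{eq:kernel}
\gamma_i=\frac{K\{(A_i-a)/h\}}{h\,\pi(A_i|\bV_i)},\qquad h\le\min(a,1-a),
\end{equation}
where $K$ is a fixed bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\ell$. By \eqref{eq:id}, $\E[\gamma\mu]=\int K(u)\theta(a+hu)\,du$. Also $\E[\gamma^2]\lesssim1/h$. A Taylor expansion then gives
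\begin{equation}\label{eq:smoother}
\E\big|\Pb_N[\gamma\mu]-\theta(a)\big|\lesssim h^\alpha+(Nh)^{-1/2}.
\end{equation}
The weights $\gamma$ are concentrated on a window that contains few labels. We replace them by weights that are spread over the whole sample and act in nearly the same way on $\cF$.

\begin{algo}\label{alg}
Let $\widehat\mu\in\cF$ be a pilot estimate from independent data. The choice $\widehat\mu=0$ is allowed.
\begin{enumerate}
\item Balancing: using $\cD$ alone, let $w\in\mathbb R^N$ be the least-norm minimizer of
\[
\imb(w)+n^{-1/2}\|w\|_N,\qquad\text{where }\ \imb(w)=\sup_{f\in\cF}\big|\Pb_N[(w-\gamma)f]\big| .
\]
Call the minimum value $\widehat\omega$.
\item Averaging over the labels: set
\[
\widehat\theta(a)=\Pb_N\Big[\gamma\,\widehat\mu(\bX)+w\,\frac{R\{Y-\widehat\mu(\bX)\}}{\rho(A,\bX)}\Big].
\]
\end{enumerate}
\end{algo}

\subsection{Theoretical Results}

\subsubsection{Oracle Estimation Theory}

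The value of the convex program is an observable bound on the cost of the missing labels.

\begin{prop}\label{prop:dual}
Under Assumptions~\ref{a:causal}--\ref{a:surr},
\[
\widehat\omega=\sup\big\{\Pb_N[\gamma f]:f\in\cF,\ \|f\|_N\le n^{-1/2}\big\},
\qquad
\E\Big[\big(\widehat\theta(a)-\Pb_N[\gamma\mu]\big)^2\,\Big|\,\cD\Big]\le4\widehat\omega^2 .
\]
\end{prop}

\begin{theorem}\label{thm:oracle}
Suppose Assumptions~\ref{a:causal}--\ref{a:overlap} and \eqref{eq:local} hold. Let $n^{-1/2}\le\eps\le1$ and $Nh\ge D(\eps)$. Then, for a universal constant $C$, we have $\E[\widehat\omega]\le CB\Gamma\eps$ and
\[
\E\big|\widehat\theta(a)-\theta(a)\big|\le\E\big|\widetilde\theta(a)-\theta(a)\big|+2CB\Gamma\eps .
\]
\end{theorem}

Thus $\eps^{-2}$ labels, spread over all doses, match the fully labeled smoother to within $O(\eps)$ once its window holds about $\fat(\eps)$ units. Uniform convergence over $\cF$ inside the window can require $\fat(\eps)/\eps^2$ units, as it does for categorical surrogates.

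The theorem does not use knowledge of $\pi$. The weights $\gamma$ may involve nuisance estimates from independent data, and any term free of the labels may be added to both $\widetilde\theta(a)$ and $\widehat\theta(a)$. It therefore applies to do�ubly robust smoothers whose weights satisfy \eqref{eq:local}. If $\rho$ is replaced by an independent estimate $\widehat\rho\ge\rho/2$, the standard deviation bound in the proof of Proposition~\ref{prop:dual} doubles, and the bias gains the product term $\Pb_N[w(\rho/\widehat\rho-1)(\mu-\widehat\mu)]$.

\subsubsection{Asymptotic Normality}

\begin{theorem}\label{thm:normal}
Fix $\cF$ and a law of $(\bV,A,\bS,Y)$, and let $\rho\equiv n/N$. Suppose Assumptions~\ref{a:causal}--\ref{a:smooth} hold, and use the weights \eqref{eq:kernel}. As $n\to\infty$, assume that
\begin{enumerate}
\item the span of $\cF$ is dense in $L_2(\Pb_{\bX})$, and $a'\mapsto r_{a'}(\bX)$ is almost surely continuous at $a$;
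\item $\|\widehat\mu-\mu\|_2=o_\Pb(1)$;
\item $nh^{2\alpha}\to0$, and $n+\{1+\fat(\eta/\sqrt n)\}\log^4N=o(Nh)$ for every $\eta>0$.
\end{enumerate}
Then
\[
\sqrt n\,\{\widehat\theta(a)-\theta(a)\}\overset{d}{\to}\mathcal N(0,\sigma_a^2),
\qquad \sigma_a^2=\E\big[r_a(\bX)^2\Var(Y|\bX)\big],
\]
and $n^{-1}\sum_iR_iw_i^2\{Y_i-\widehat\mu(\bX_i)\}^2$ is consistent for $\sigma_a^2$.
\end{theorem}

The limit is centered at $\theta(a)$, so when $\sigma_a>0$ Wald intervals cover the curve itself. No rate is required of $\widehat\mu$. The variance $\sigma_a^2$ is the nonparametric efficiency bound for estimating $\E[r_a\mu]$ from $n$ pairs $(\bX,Y)$ when $r_a$ and the law of $\bX$ are known.

\section{Minimax Theory}\label{sec:minimax}

Let $\Risk(n,N)=\inf_{\widehat\theta}\sup\E|\widehat\theta-\theta(a)|$, where the supremum is over all laws satisfying Assumptions~\ref{a:causal}--\ref{a:smooth} with $\rho\equiv n/N$. A \emph{pair} means two values of $\bx$ with the same covariate part. Call $\cF$ \emph{$c_0$-nondegenerate} if some member differs by at least $c_0>0$ across some pair. This says only that the surrogates can matter for the outcome.

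\subsection{The Root-$n$ Threshold}

\begin{prop}\label{prop:lower}
Let $\cF$ be convex, symmetric and $c_0$-nondegenerate. There is $c>0$, depending only on $\alpha$, such that
\[
\Risk(n,N)\ge c\,c_0\big\{n^{-1/2}+N^{-\alpha/(2\alpha+1)}\big\}.
\]
Moreover, if the union of $d\ge1$ disjoint pairs is $t$-shattered and $n\,t^{2+1/\alpha}(1+N/d)\le c$, then $\Risk(n,N)\ge t/4$.
\end{prop}

Combining the upper and lower bounds gives the precise form of \eqref{eq:informal}.

\begin{theorem}\label{thm:main}
For every $M\ge1$ there are constants $C_M$ and $n_M$, depending only on $M,a,\alpha,\Gamma,c_0$, such that the following hold for every convex, symmetric, $c_0$-nondegenerate class $\cF$ and all $N\ge n\ge n_M$.
\begin{enumerate}
\item[(i)] If $N\ge M^{-1}n^{1/(2\alpha)}\{n+D(M/\sqrt n)\}$, then $\Risk(n,N)\le C_M/\sqrt n$. Algorithm~\ref{alg} attains this bound with $\widehat\mu=0$.
\item[(ii)] If there are no covariates and $\Risk(n,N)\le M/\sqrt n$, then
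\[
N\ge C_M^{-1}n^{1/(2\alpha)}\{n+\fat(5M/\sqrt n)\}.
\]
\end{enumerate}
With covariates, (ii) holds when $\fat$ counts only shattered sets that are disjoint unions of pairs.
\end{theorem}

Three examples illustrate the threshold.
\begin{itemize}
\item If there are no covariates and $\fat(t)\asymp t^{-\zeta}$ for small $t$, the threshold is $n^{1/(2\alpha)+\max(1,\zeta/2)}$, with no logarithm. A H\"older ball of order $\beta$ on $[0,1]^k$ has $\zeta=k/\beta$. For $\alpha=2$ and $\zeta\le2$, a total of $n^{5/4}$ units is necessary and sufficient.
\item If $\bS$ has $d\ge2$ categories and $\mu$ is unrestricted, then $\fat(t)=d$ for $t\le1$. The threshold is $n^{1/(2\alpha)}(n+d)$; Proposition~\ref{prop:linear} below removes the logarithm. This holds even for $d\gg n$, when most categories contain no label.
\item If $\cF$ is the symmetric convex hull of $d$ features bounded by one, then $\fat(t)\le2\log(2d)/t^2$ (Appendix~\ref{app:background}). Hence $N\gtrsim n^{1+1/(2\alpha)}\log(2d)$ suffices, with no condition relating $d$ to $n$.
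\end{itemize}

When $\cF$ is well approximated by subspaces, Proposition~\ref{prop:lower} is also sharp below the threshold.

\begin{prop}\label{prop:linear}
If every $f\in\cF$ is within uniform distance $\eps$ of a fixed $d$-dimensional space of functions, then
\[
\Risk(n,N)\lesssim\eps+n^{-1/2}+\Big\{\frac1N+\frac{\min(d,N)}{nN}\Big\}^{\alpha/(2\alpha+1)} .
\]
\end{prop}

For a H\"older ball, piecewise polynomials give $d\asymp\eps^{-k/\beta}$, and a grid of order $t^{-k/\beta}$ points is $t$-shattered. The grid splits into pairs along any surrogate coordinate. So, with or without covariates, the two propositions give
\[
\Risk(n,N)\asymp n^{-1/2}+N^{-\frac{\alpha}{2\alpha+1}}+\min\Big\{n^{-\frac{\alpha}{2\alpha+1}},\ (nN)^{-\frac1{2+1/\alpha+k/\beta}}\Big\}.
\]

\subsection{A Dichotomy for Arbitrary Classes}

\begin{theorem}\label{thm:dichotomy}
Suppose there are no covariates, and let $\cF$ be any class, not necessarily convex or symmetric.
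\begin{enumerate}
\item[(i)] If $\fat(t)<\infty$ for all $t>0$, then for each $n$ and all large enough $N$ we have $\Risk(n,N)\le C/\sqrt n$. Here $C$ depends only on $a,\alpha,\Gamma$.
\item[(ii)] If $\fat(t)=\infty$ for some $t>0$, then for all large enough $n$ and every $N\ge n$ we have $\Risk(n,N)\ge c\,t\,n^{-\alpha/(2\alpha+1)}$. Here $c>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

The rate in (ii) is attained by the smoother $\Pb_N[\gamma RY/\rho]$, which ignores the surrogates. The condition in (i) characterizes uniform Glivenko--Cantelli classes \citep{alon97}. In particular, for real-valued surrogates Prentice's criterion alone gives no improvement in rate, while any H\"older condition on $\mu$ over a bounded domain gives the parametric rate once $N$ is large enough.

\section{Discussion}\label{sec:disc}

With valid surrogates, labels and unlabeled units have separate roles. To reach accuracy $\eps$, about $\eps^{-2}$ labels suffice, as they would for a population mean. The cost of localizing in the dose and the cost of a complex outcome model can both be paid in unlabeled units, and the two costs multiply.

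Several questions remain open. We do not know whether the factor $\log^4(e/\eps)$ in $D(\eps)$ is ever needed. With covariates, the two halves of Theorem~\ref{thm:main} can differ for classes whose complexity lies mainly in $\bV$. Below the threshold we have found the minimax rate only for classes that are well approximated by subspaces. Finally, the threshold assumes known design probabilities and exact surrogacy, and it would be useful to know how it changes under a structured direct effect of the dose.

\appendix

\section{Background on Shattering and Testing}\label{app:background}

\paragraph{Cubes.}
Suppose a convex symmetric class $t$-shatters $d$ points, with witnesses $f_\sigma$. Then $g_\sigma=(f_\sigma-f_{-\sigma})/2$ is in the class and has $\sigma_jg_\sigma(\bx_j)\ge t$. On these points, the convex hull of the $g_\sigma$ has support function at least $t\|\cdot\|_1$. So the class takes every vector of values in $[-t,t]^d$.

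Also, for uniform $\sigma$ we have $t\le\E\sup_f|d^{-1}\sum_j\sigma_jf(\bx_j)|$. This average is unchanged by passing to a symmetric convex hull. For $k$ functions bounded by one it is at most $\{2\log(2k)/d\}^{1/2}$. This proves the bound in the third example of Section~\ref{sec:minimax}.

\paragraph{Covers.}
By Lemma~3.5 of \citet{alon97}, the restriction of any $[-1,1]$-valued class to any $N$ points has a cover of uniform radius $s\le1$ whose log-cardinality is at most
\begin{equation}\label{eq:cover}
C\{1+\fat(s/4)\}\log^2(2N/s).
\end{equation}

\paragraph{Testing.}
For densities $p_1,p_2$, let $H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$ and $\Delta=\int(p_1-p_2)^2/(p_1+p_2)$. Then $H^2\le\Delta\le2H^2$, the total variation distance is at most $H$, and $H^2$ is subadditive over products. Random signs with means $s$ and $-s$ have $H^2\le\Delta=2s^2$.

Suppose two priors give data laws with $H^2\le1/4$, and $\theta(a)$ is constant under each prior. By Le Cam's inequality, the minimax risk is at least one quarter of the difference between the two values.

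\section{Proofs}

\subsection{Two Lemmas on Random Subsets}

In this subsection $C$ is universal. We regard $\cK\subset\mathbb R^N$ as a class of functions on $\{1,\dots,N\}$, with dimension $\fat_\cK$, and $|f|_2$ is the Euclidean norm. A \emph{$q$-random set} contains each index independently with probability $q$.

The first lemma is a ghost-sample bound. Its counting step is the halving argument of \citet{alon21}, which we reproduce.

\begin{lemma}\label{lem:count}
Let $I$ be $q$-random, let $v>0$, and let $d>0$ be a real number with $d\ge\fat_\cK(v/4)$. Then
\[
\E\sup_{f\in\cK}\Big[\#\{i\in I:f_i\ge v\}-\frac{8q|f|_2^2}{v^2}\Big]\le6d\log^2\Big(e+\frac{2eNq}{d}\Big).
\]
\end{lemma}

\begin{proof}
Let $I'$ be an independent copy of $I$, and let $U=I\cup I'$. Since $2\E\#\{i\in I':f_i>v/2\}\le8q|f|_2^2/v^2$, Jensen's inequality bounds the left side by
\begin{equation}\label{eq:ghost}
\E\sup_{f\in\cK}\big[\#\{i\in I:f_i\ge v\}-2\#\{i\in I':f_i>v/2\}\big].
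\end{equation}

\textbf{Step 1: Counting.}
Fix $U$ and put $\Lambda=\log(e+e|U|/d)$. We construct a family $\mathcal C$ of subsets of $U$, with $\log|\mathcal C|\le2d\Lambda^2$, such that each $f\in\cK$ has some $G\in\mathcal C$ with
\[
\{i\in U:f_i\ge v\}\subset G\subset\{i\in U:f_i>v/2\}.
\]
We use the standard fact that, for real $y>0$, at most $(e+e|U|/y)^y$ subsets of $U$ have size at most $y$.

Give $f$ the pattern that equals $1$ where $f_i\ge v$, equals $0$ where $f_i\le v/2$, and is undefined elsewhere. A family of patterns shatters $T\subset U$ if it realizes every binary labeling of $T$. Such a $T$ is $(v/4)$-shattered by $\cK$, so there are at most $e^{d\Lambda}$ of them.

For a family $\cH$, let $s_i(\cH)$ count the subsets of $U\cap[i,N]$ that it shatters, including the empty set when $\cH\ne\emptyset$. Let $\cH_{i,y}$ consist of the patterns in $\cH$ that equal $y$ at $i$. If both $\cH_{i,0}$ and $\cH_{i,1}$ shatter $T$, then $\cH$ shatters both $T$ and $T\cup\{i\}$. Hence
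\[
s_i(\cH)\ge s_{i+1}(\cH_{i,0})+s_{i+1}(\cH_{i,1}).
\]

Given $f$, go through $U$ in increasing order, starting with the family $\cH$ of all patterns. At $i$, guess the $y$ that maximizes $s_{i+1}(\cH_{i,y})$, taking $y=0$ in a tie. If the pattern of $f$ equals $1-y$ at $i$, record a mistake, output $1-y$, and replace $\cH$ by $\cH_{i,1-y}$. Otherwise output $y$ and keep $\cH$.

The count $s_i(\cH)$ never increases, is at least halved by each mistake, and stays positive because the pattern of $f$ remains in $\cH$. So there are at most $d\Lambda/\log2\le2d\Lambda$ mistakes. Let $G$ be the set where the output is $1$. It has the required inclusions, and it is determined by the set of mistakes. There are at most $\exp(2d\Lambda^2)$ possible sets of mistakes.

\textbf{Step 2: Symmetrization.}
Condition on $U$ and $I\cap I'$, and fix $G\in\mathcal C$. Then $|G\cap I|-2|G\cap I'|$ is a sum of independent terms, each equal to $-1$ or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, its moment generating function at $1/3$ is at most one. Its expected maximum over $\mathcal C$ is therefore at most $3\log|\mathcal C|$, and \eqref{eq:ghost} is at most $6d\,\E[\Lambda^2]$. Finally, $\log^2$ is concave on $[e,\infty)$ and $\E|U|\le2Nq$.
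\end{proof}

Integrating Lemma~\ref{lem:count} over $v$ would cost about $\fat_\cK(\eps)$, whereas we can afford only about $\eps\fat_\cK(\eps)$. Convexity supplies the missing factor. If a class can place tall values on a random set, then averaging over independent random sets produces many more values of moderate height, and Lemma~\ref{lem:count} limits their number.

\begin{lemma}\label{lem:selector}
Let $0<\eps\le1$. Let $\cK\subset[-1,1]^N$ be convex and symmetric, with $|f|_2^2\le N\eps^2$ for all $f\in\cK$. Let $I$ contain each index independently with probability at most $q\in(0,1]$. Put $m=Nq$ and $L=\log(e/\eps)$. Suppose that either
\begin{enumerate}
\item[(a)] $\kappa\ge1$ and $m\ge\kappa^2L^4\fat_\cK(\eps)$, or
\item[(b)] $\kappa=1$ and $m\ge(t/\eps)^2\fat_\cK(t)$ for all $t\ge\eps$.
\end{enumerate}
Then
\[
\E\sup_{f\in\cK}\sum_{i\in I}\big(|f_i|-4\kappa\eps\big)_+\le Cm\eps/\kappa .
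\]
\end{lemma}

\begin{proof}
The left side increases with $I$, so we may take $I$ to be $q$-random. We may also assume $4\kappa\eps<1$, since otherwise the left side is zero. It is at most $\int_{4\kappa\eps}^1g(u)\,du$, where
\[
g(u)=\E\max_{f\in\cK}\#\{i\in I:|f_i|\ge u\}.
\]
By symmetry of $\cK$ and Lemma~\ref{lem:count}, for any positive $d\ge\fat_\cK(u/4)$,
\begin{equation}\label{eq:g}
g(u)\le16m\eps^2/u^2+12d\log^2(e+2em/d).
\end{equation}
In case (b), take $d=16m\eps^2/u^2$. Then $g(u)\le Cm(\eps/u)^2\log^2(u/\eps)$ for $u\ge4\eps$, and the integral is at most $Cm\eps$.

In case (a), put $d=m/(\kappa^2L^4)$ and $v=4\kappa L\eps$. Since $\kappa\le1/\eps$,
\begin{equation}\label{eq:logs}
d\log^2(e+2ejm/d)\le Cm/(\kappa L)^2\qquad\text{for }1\le j\le1/\eps .
\end{equation}
By \eqref{eq:g} and \eqref{eq:logs}, the integral of $g$ over $[4\kappa\eps,v]$ is at most $Cm\eps/\kappa$. It remains to prove that
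\begin{equation}\label{eq:tail}
g(u)\le\frac{Cm\eps}{\kappa Lu}\qquad\text{for }v<u\le1,
\end{equation}
because $\int_v^1du/u\le L$. Let $j=\lfloor u/v\rfloor$, so that $u/(2v)\le j\le u/v\le1/\eps$.

If $jq>1/2$, then $g(u)\le N\eps^2/u^2\le2jm\eps^2/u^2\le2m\eps^2/(uv)$, which gives \eqref{eq:tail}.

Suppose $jq\le1/2$. Take independent $q$-random sets $I_1,\dots,I_j$. Let $f^l\in\cK$, a function of $I_l$ alone, maximize the size of $G_l=\{i\in I_l:|f_i^l|\ge u\}$. Counting the indices of $G_l$ that lie in no other $I_{l'}$ gives
\[
\E\Big|\bigcup_lG_l\Big|\ge j\,g(u)(1-q)^{j-1}\ge j\,g(u)/2 .
\]
With independent fair signs $\sigma_l$, define $\bar f=j^{-1}\sum_l\sigma_lf^l$. Then $\bar f\in\cK$ by convexity and symmetry, and $\E|\bar f|_2^2\le N\eps^2/j$.

Condition on the sets and take $i\in G_l$. With probability $1/2$ we have $\sigma_lf_i^l\ge u$. Independently, the sum of the other terms is nonnegative with probability at least $1/2$. So $\bar f_i\ge u/j\ge v$ with probability at least $1/4$.

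The union of the $I_l$ is $q'$-random for some $q'\le jq$. Applying Lemma~\ref{lem:count} to it, and then \eqref{eq:logs},
\[
\frac{j\,g(u)}8\le\E\#\Big\{i\in\bigcup_lI_l:\bar f_i\ge v\Big\}
\le\frac{8jq}{v^2}\cdot\frac{N\eps^2}j+\frac{Cm}{(\kappa L)^2}\le\frac{C'm}{(\kappa L)^2}.
\]
Since $1/j\le8\kappa L\eps/u$, this proves \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}

\begin{proof}
Let $\lambda=n^{-1/2}$, and let $F\subset\mathbb R^N$ be the closure of the restriction of $\cF$ to the sample. It is compact, convex and symmetric. The minimax theorem gives
\[
\widehat\omega=\max_{f\in F}\inf_w\big\{\Pb_N[\gamma f]-\Pb_N[wf]+\lambda\|w\|_N\big\}
=\max\big\{\Pb_N[\gamma f]:f\in F,\ \|f\|_N\le\lambda\big\}.
\]
The supremum over $\cF$ is the same, since an approximating sequence can be shrunk toward zero to meet the norm constraint. Next,
\begin{equation}\label{eq:decomp}
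\widehat\theta(a)-\Pb_N[\gamma\mu]=\Pb_N[(w-\gamma)(\mu-\widehat\mu)]
+\Pb_N\Big[w\Big\{\frac{R(Y-\widehat\mu)}\rho-(\mu-\widehat\mu)\Big\}\Big].
\end{equation}
The first term is at most $2\imb(w)$ in absolute value. Given $\cD$ and $\widehat\mu$, the second is a sum of independent centered terms, with variance at most $N^{-2}\sum_i4w_i^2/\rho(A_i,\bX_i)\le4\lambda^2\|w\|_N^2$. The squared bias and the variance sum to at most $4\widehat\omega^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
Condition on $\bX_1,\dots,\bX_N$. The set $\cK=\{(f(\bX_i))_{i\le N}:f\in\cF,\ \|f\|_N\le\eps\}$ is now fixed. It is convex and symmetric, and $\fat_\cK\le\fat$.

By Assumption~\ref{a:overlap}, the window $I=\{i:|A_i-a|\le h\}$ contains each index independently with probability at most $q=\min(1,2\Gamma h)$. Also $Nq\ge Nh\ge D(\eps)$, so Lemma~\ref{lem:selector} applies with $\kappa=1$. By Proposition~\ref{prop:dual} and \eqref{eq:local},
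\[
\E[\widehat\omega]\le\frac B{Nh}\,\E\sup_{f\in\cK}\sum_{i\in I}|f_i|\le\frac B{Nh}\,(4+C)Nq\eps\le2(4+C)B\Gamma\eps .
\]
Finally, $\Pb_N[\gamma\mu]=\E[\widetilde\theta(a)|\cD]$, so its mean absolute error is at most that of $\widetilde\theta(a)$. Proposition~\ref{prop:dual} and the triangle inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}

\begin{proof}
Put $\lambda=n^{-1/2}$, $r=r_a$, and $\bar r(\bX)=\E[\gamma|\bX]=\int K(u)r_{a+hu}(\bX)\,du$. Both $|\bar r|$ and $\E[|\gamma|\mid\bX]$ are bounded by a constant. Dominated convergence gives $\|\bar r-r\|_2\to0$.

\textbf{Step 1: The value of the program.}
Condition on the $\bX_i$, and let $\cK$ be as in the previous proof with $\eps=\lambda$. Fix $\kappa\ge1$ and $\eta\in(0,1)$. Write $f\in\cK$ as $f^\flat+f^\sharp$, where $f^\flat$ is $f$ clipped to $[-4\kappa\lambda,4\kappa\lambda]$.

For large $n$, Lemma~\ref{lem:selector}(a) gives $\E\sup_\cK|\Pb_N[\gamma f^\sharp]|\lesssim\lambda/\kappa$. Since $|f^\sharp|\le f^2/(4\kappa\lambda)$, also $\sup_\cK|\Pb_N[\bar rf^\sharp]|\lesssim\lambda/\kappa$.

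By \eqref{eq:cover}, the vectors $f^\flat$ have a cover of uniform radius $\eta\lambda$ and log-cardinality $o(Nh)$. Its members $g$ may be taken to be clipped in the same way. For each $g$, the quantity $\Pb_N[(\gamma-\bar r)g]$ is a sum of independent centered terms of size $O(\kappa\lambda/(Nh))$, with total variance $O(\kappa^2\lambda^2/(Nh))$. Bernstein's maximal inequality bounds its expected absolute maximum over the cover by $o(\kappa\lambda)$. Passing from the cover to $f^\flat$ costs $O(\eta\lambda)$ in expectation.

Since $\kappa$ and $\eta$ are arbitrary, $\sup_\cK|\Pb_N[(\gamma-\bar r)f]|=o_\Pb(\lambda)$. Proposition~\ref{prop:dual} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:value}
\imb(w)/\lambda+\|w\|_N=\widehat\omega/\lambda\le\|r\|_2+o_\Pb(1).
\end{equation}

\textbf{Step 2: The weights.}
Fix $f$ in the span of $\cF$. Since $\imb(w)=o_\Pb(1)$, we have $\Pb_N[wf]=\Pb_N[\gamma f]+o_\Pb(1)=\E[rf]+o_\Pb(1)$. Expanding the square and using \eqref{eq:value} gives $\|w-f\|_N^2\le\|r-f\|_2^2+o_\Pb(1)$. The span is dense, so $\|w-r\|_N=o_\Pb(1)$. Then \eqref{eq:value} forces $\imb(w)=o_\Pb(\lambda)$.

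\textbf{Step 3: The limit.}
The first term of \eqref{eq:decomp} is now $o_\Pb(\lambda)$. Put
\[
e_i=w_i\{Y_i-\widehat\mu(\bX_i)\}-r(\bX_i)\{Y_i-\mu(\bX_i)\}.
\]
Given $\cD$ and $\widehat\mu$, the expectation of $n^{-1}\sum_iR_ie_i^2$ is at most $8\|w-r\|_N^2+2\Gamma^4\|\widehat\mu-\mu\|_N^2=o_\Pb(1)$. The second term of \eqref{eq:decomp} differs from $n^{-1}\sum_iR_ir(\bX_i)\{Y_i-\mu(\bX_i)\}$ by the conditionally centered version of $n^{-1}\sum_iR_ie_i$, whose conditional variance is therefore $o_\Pb(1/n)$. Together with \eqref{eq:smoother}, this gives
\[
\sqrt n\,\{\widehat\theta(a)-\theta(a)\}=n^{-1/2}\sum_iR_i\,r(\bX_i)\{Y_i-\mu(\bX_i)\}+o_\Pb(1).
\]
The summands are bounded, so Lindeberg's theorem applies. The variance estimator is consistent by the law of large numbers and the bound $n^{-1}\sum_iR_ie_i^2=o_\Pb(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

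\begin{proof}
Fix a smooth $\psi$ supported on $[-1,1]$ with $0\le\psi\le\psi(0)=1$. Let $C_\psi\ge2$ bound its H\"older constant in the sense of Assumption~\ref{a:smooth}. Take pairs $(\bx_{j,1},\bx_{j,-1})$ for $j\le d$, signs $\sigma_j$, and
\[
b(a')=\nu\,\psi\{(a'-a)/h\},\qquad 0\le\nu\le1/2 .
\]
Let $A$ and $J$ be independent and uniform on $[0,1]$ and $\{1,\dots,d\}$. Let $Z$ be a random sign with mean $b(A)\sigma_J$, set $\bX=\bx_{J,Z}$, and let $Y$ be a random sign with mean $\mu(\bX)$.

The covariates are a function of $J$, so this is a randomized experiment with $\pi\equiv1$. Moreover $p\le2$, $\E[b(A)^2]\le2h\nu^2$, and
\begin{equation}\label{eq:curve}
\theta(a')=\bar\mu+b(a')\,T,\qquad
\bar\mu=\frac1{2d}\sum_{j,z}\mu(\bx_{j,z}),\qquad
T=\frac1{2d}\sum_{j,z}z\sigma_j\,\mu(\bx_{j,z}).
\end{equation}
Assumption~\ref{a:smooth} holds whenever $C_\psi\nu|T|\le h^\alpha$.

\textbf{Step 1: The first bound.}
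Let $f_0$ and a pair witness nondegeneracy. First fix $\bX$ at a point of the pair where $|f_0|\ge c_0/2$, and take $\mu=\pm f_0/(4\sqrt n)$. Then $H^2\le1/8$, and the targets differ by at least $c_0/(4\sqrt n)$.

Next use the construction above with $d=1$, $\mu=f_0$, $\sigma_1=\pm1$, $h=(4N)^{-1/(2\alpha+1)}$ and $\nu=h^\alpha/C_\psi$. Then $H^2\le4Nh\nu^2\le1/4$, and the targets differ by at least $c_0\nu$. Le Cam's inequality gives both terms.

\textbf{Step 2: The second bound.}
Use the shattered pairs, with $\nu=1/2$, $h=(C_\psi t)^{1/\alpha}$ and $\sigma$ uniform on $\{\pm1\}^d$. Under the hypothesis $\pm$, choose $\mu\in\cF$ with $\mu(\bx_{j,z})=\pm t\sigma_jz$. This is possible by Appendix~\ref{app:background}. Then $T=\pm t$ and $\theta(a)=\pm t/2$.

The variables $(A_i,J_i,Z_i,R_i)_{i\le N}$ have the same law under both hypotheses. Given them, the $\sigma_j$ are independent, with means $v_j$, say. Let $n_j$ be the number of labeled units with $J_i=j$, and let $P_+$ and $P_-$ be the laws of $n_j$ independent signs with mean $t$ and $-t$. The products $Z_iY_i$ for these units have conditional law
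\[
M_\pm=\tfrac12(1\pm v_j)P_++\tfrac12(1\mp v_j)P_-,
\]
independently over $j$. We have $H^2(M_+,M_-)\le\Delta(M_+,M_-)=v_j^2\Delta(P_+,P_-)\le4v_j^2n_jt^2$.

Now condition only on $(A_i,J_i,R_i)_{i\le N}$. The conditional mean of $v_j^2$ equals $\Delta/2$, computed between the laws of $(Z_i:J_i=j)$ under $\sigma_j=1$ and $\sigma_j=-1$. It is thus at most $2\sum_{i:J_i=j}b(A_i)^2$. For the two mixtures of the full data, we obtain
\[
H^2\le8t^2\sum_{i,i'}\E\big[R_i\,b(A_{i'})^2\,1\{J_i=J_{i'}\}\big]\le4nt^2h\,(1+N/d).
\]
This is at most $1/4$ if $c\le C_\psi^{-1/\alpha}/16$. Le Cam's inequality gives $\Risk(n,N)\ge t/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Use \eqref{eq:kernel} with $h=Mn^{-1/(2\alpha)}$, and let $\eps=M/\sqrt n$. Both choices are admissible for $n\ge n_M$, and $Nh\ge n+D(\eps)$. By \eqref{eq:smoother}, Proposition~\ref{prop:dual} and Theorem~\ref{thm:oracle}, the risk is at most a constant times $h^\alpha+(Nh)^{-1/2}+\eps\lesssim n^{-1/2}$.

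(ii) The first bound of Proposition~\ref{prop:lower} gives $N\gtrsim n^{1+1/(2\alpha)}$. Put $t=5M/\sqrt n$, and suppose that $d\ge1$ disjoint pairs are $t$-shattered. Since $\Risk(n,N)<t/4$, the second bound forces
\[
(5M)^{2+1/\alpha}\,n^{-1/(2\alpha)}\,(1+N/d)>c .
\]
For $n\ge n_M$ this implies $N\gtrsim n^{1/(2\alpha)}d$. Without covariates any two points form a pair. So $\fat(t)$ must be finite, and we may take $d=\lfloor\fat(t)/2\rfloor$. If this is zero, the first bound already suffices.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the restriction of the given space to $\bX_1,\dots,\bX_N$. Use \eqref{eq:kernel} and the estimator $\Pb_N[wRY/\rho]$ with $w=\Pi\gamma$. Given $\cD$, it has mean $\Pb_N[\gamma\,\Pi\mu]$ and variance at most $\|w\|_N^2/n$.

Given the $\bX_i$, the $\gamma_i$ are independent, with $\E|\gamma_i|\lesssim1$ and $\Var(\gamma_i)\lesssim1/h$. Also $\|\mu-\Pi\mu\|_N\le\eps$ and $\operatorname{tr}\Pi\le\min(d,N)$. Hence
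\[
\E\big|\Pb_N[\gamma(\mu-\Pi\mu)]\big|\lesssim\eps,
\qquad
\E\|w\|_N^2\lesssim1+\frac{\min(d,N)}{Nh}.
\]
Add \eqref{eq:smoother}, and take $h^{2\alpha+1}$ to be a small constant times $1/N+\min(d,N)/(nN)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
(i) Suppose the symmetric convex hull of $\cF$ $t$-shatters $d$ points. By Appendix~\ref{app:background}, and by \eqref{eq:cover} applied to $\cF$ with radius $t/2$,
\[
t\le t/2+C\big[\{1+\fat(t/8)\}\log^2(4d/t)/d\big]^{1/2}.
\]
This bounds $d$, so the hull has finite dimension at every scale. Apply Theorem~\ref{thm:main}(i) to the hull with $M=1$; its proof did not use nondegeneracy. For $n$ below the constant $n_1$ of that theorem, use $\Risk\le1$.

(ii) Use the construction of Appendix~\ref{app:lower} with $h=(6n)^{-1/(2\alpha+1)}$ and $\nu=h^\alpha/C_\psi$, on $2d$ points that are $t$-shattered with levels $c_{j,z}\in[-1,1]$. We let $d\to\infty$ with $n$ and $N$ fixed. For each $\sigma$ choose $f_\sigma\in\cF$ with $z\sigma_j\{f_\sigma(\bx_{j,z})-c_{j,z}\}\ge t$.

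Draw $\sigma$ uniformly. Under hypothesis $1$ take $\mu=f_\sigma$. Under hypothesis $0$ take $\mu=f_{\sigma'}$ for an independent copy $\sigma'$. By Chebyshev's inequality, the quantity $T$ in \eqref{eq:curve} is at least $t-o_\Pb(1)$ under hypothesis $1$ and is $o_\Pb(1)$ under hypothesis $0$.

We reveal extra information $W$. It consists of $\bar\mu$ rounded to a grid of spacing $\nu t/4$, and, for each labeled unit, independent signs $Y_i(1)$ and $Y_i(-1)$ with means $\mu(\bx_{J_i,1})$ and $\mu(\bx_{J_i,-1})$. The observed label is $Y_i(Z_i)$. The conditional entropy of $W$ given $(J_i,R_i)_{i\le N}$ is at most $2n\log2+\log\{3+8/(\nu t)\}$. This is at most $3n$ for large $n$.

With probability $1-o(1)$ the $J_i$ are distinct. Condition on $(A_i,J_i,R_i)_{i\le N}$ in this event. The law of $(W,Z_1,\dots,Z_N)$ under hypothesis $0$ is the product of the laws of $W$ and $(Z_1,\dots,Z_N)$ under hypothesis $1$. The Kullback--Leibler divergence is therefore the mutual information $\mathsf I(W;Z_1,\dots,Z_N)$ under hypothesis $1$.

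Write $s_i=\sigma_{J_i}$. These are independent fair signs, and each $Z_i$ is generated from $s_i$ with independent noise. The divergence of a sign with mean $y$ from a fair sign lies between $y^2/2$ and $y^2$. By the chain rule and data processing,
\begin{align*}
\mathsf I(W;Z_1,\dots,Z_N)&\le\sum_i\mathsf I(Z_i;W,s_{<i})
\le\sum_ib(A_i)^2\,\E\big[\E(s_i|W,s_{<i})^2\big]\\
&\le2\sum_ib(A_i)^2\,\mathsf I(s_i;W|s_{<i}).
\end{align*}
The information terms in the last sum do not depend on the doses, and they add up to at most the entropy of $W$. Averaging bounds the divergence by $2\cdot2h\nu^2\cdot3n\le1/2$. By Pinsker's inequality, the total variation distance between the hypotheses is at most $1/2+o(1)$.

Given an estimator $\widehat\theta$, decide for hypothesis $1$ when $\widehat\theta$ exceeds the rounded value of $\bar\mu$ by more than $\nu t/2$. By \eqref{eq:curve}, outside an event of probability $o(1)$ a wrong decision implies $|\widehat\theta-\theta(a)|\ge\nu t/4$. Under one of the two hypotheses the decision is wrong with probability at least $1/4-o(1)$. Letting $d\to\infty$ gives $\Risk(n,N)\ge\nu t/16$.
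\end{proof}

\end{document}
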